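# Universal Scale Estimation Without a Curator: A Tight Trade-off Between Rounds and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Yi showed that a trusted curator can estimate the scale $\sigma$ of a well-behaved distribution under pure differential privacy, with a sample size that is independent of the mean and doubly logarithmic in $\sigma$ and $1/\sigma$. We determine how much of this survives in the local model. Suppose each user holds one Gaussian sample and sends one $\varepsilon$-private message, where $\varepsilon\le1$. Suppose also that $\sigma\in[\sigma_{\min},\sigma_{\max}]$, and that the mean is known only to within $\pm\sigma_{\max}$ or not at all. Let $K=\log(\sigma_{\max}/\sigma_{\min})\ge10$. With public randomness and $r\le\log K$ rounds, $\Theta(rK^{1/r}/\varepsilon^2)$ users are necessary and sufficient to estimate $\sigma$ within a factor of $2$. Thus the doubly logarithmic bound is attainable without a curator, but only with $\Omega(\log K)$ rounds. We also find the tight dependence on the accuracy. For fixed $r$, the lower bound holds even if users can be asked repeatedly. Our protocols extend to universal estimators for the variance and for a lower bound on the interquartile range, which need no prior bounds and no distribution family.

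## 1 Introduction

Let $D=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $\mathcal P$ over $\mathbb R$ with mean $\mu$, variance $\sigma^2$, and interquartile range $\mathrm{IQR}$. A private estimator usually has to learn the scale of $\mathcal P$ first, since the scale decides where to clip and how much noise to add. Much of the literature does so under some of the following assumptions, labeled as in [DY23]:

- **A1.** $|\mu|\le R$ for a given $R$.
- **A2.** $\sigma\in[\sigma_{\min},\sigma_{\max}]$ for a given interval.
- **A3.** $\mathcal P$ belongs to a given family, such as the Gaussians.

Dong and Yi [DY23] call an estimator *universal* if it needs none of them, and they construct such estimators under $\varepsilon$-differential privacy (DP). They find that the scale is exponentially cheaper than the location. On a Gaussian, their mean estimator needs about $\frac1\varepsilon\log\frac{|\mu|}\sigma$ samples. Their variance estimator needs about $\frac1\varepsilon\log\log(\sigma+1/\sigma)$, whatever $\mu$ is. It works with differences $X-X'$ of pairs of samples, from which $\mu$ cancels.

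These estimators need a trusted curator, and [DY23] point to the *local model* as a direction for further work. There, nobody sees two samples, so nobody can compute $X-X'$. The local protocols of [GRS19, JKMW19] estimate $\sigma$ while locating $\mu$, and their sample sizes are at least linear in
$$K=\log(\sigma_{\max}/\sigma_{\min}),$$
whereas the curator's is logarithmic in $K$.

In this paper, we show that rounds of interaction can replace the curator, and we determine how many are needed. Table 1 summarizes the situation.

| Model | Rounds | Sample size | Reference |
|---|---|---|---|
| Central | – | $O(\varepsilon^{-1}\log K)$ | [DY23] |
| Local | $O(\log(R/\sigma_{\min}))$ | $\tilde O(\varepsilon^{-2}\log(R/\sigma_{\min}))$ | [GRS19] |
| Local | $1$ | $\tilde O(\varepsilon^{-2}(K+\log R))$ | [JKMW19] |
| Local | $r\le\log K$ | $\Theta(\varepsilon^{-2}\,rK^{1/r})$ | Theorem 1.1 |
| Local | $r\ge\log K$ | $\Theta(\varepsilon^{-2}\log K)$ | Theorem 1.1 |

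*Table 1: Estimating the $\sigma$ of a Gaussian within a constant factor, when $R\ge\sigma_{\max}$.*

### 1.1 Our Results and Comparison to Prior Work

Throughout, $0<\varepsilon\le1$, protocols may use public randomness, and $\varepsilon$-LDP means pure local DP. A protocol is *sequential* if no user is asked twice. All results in this section are for success probability $2/3$. For $N\ge2$, define
$$\Lambda_r(N)=\min_{s\in\{1,\dots,r\}}sN^{1/s}.$$
This equals $rN^{1/r}$ when $r\le\log N$, and it is $\Theta(\log N)$ for larger $r$.

#### 1.1.1 Gaussian Distributions

Our main result gives the sample complexity for every number of rounds and every accuracy.

**Theorem 1.1** (Theorems 4.3 and 5.1). *Let $r\ge1$, $0<\alpha\le2$, $K\ge10$, and $\sigma_{\max}\le R\le\infty$. Consider $r$-round sequential $\varepsilon$-LDP protocols that return a $\tilde\sigma$ with $|\log(\tilde\sigma/\sigma)|\le\alpha$ on every Gaussian satisfying A1 and A2. The smallest possible number of users is*
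$$n=\Theta\left(\frac1{\varepsilon^2\alpha^2}+\frac1{\varepsilon^2}\Lambda_r\!\left(\frac K{\alpha^2}\right)\right),\tag{1}$$
*with universal constants. If users may be asked more than once, the same lower bound holds for the number of messages, and hence for the number of users when $r$ is a constant.*

For constant $\alpha$, a second round reduces the dependence on $K$ from linear to $\sqrt K$, a third to $K^{1/3}$, and so on. The $\log K$ dependence of [DY23] is reached with $\Theta(\log K)$ rounds and no fewer. The lower bound holds under A1, A2, and A3 together, so it applies to every universal estimator.

The cost comes from the unknown mean, although the protocol is not asked to estimate it. If $\mu$ is known, or if each user holds two samples, then one round and $O(\varepsilon^{-2}\log K)$ users suffice for $\alpha=2$ (Section 4.4).

To prove the lower bound, we let $\mu$ follow a Brownian path while the variance decreases at unit speed. The expectation of any bounded function is then a martingale. We show that one round of $b$ messages can tell apart only $O(1+b\varepsilon^2)$ stretches of this path, as measured by the sum over its outcomes of their maximum likelihood (Lemma 5.3). A Carleson-type inequality lets us multiply these bounds over the rounds. The argument loses a constant factor per round, which is why (1) is tight in $r$ as well.

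#### 1.1.2 Arbitrary Distributions

Our protocols do not really depend on A1–A3. Let $\varphi(1/16)$ be the infimum of the lengths of intervals with probability at least $1/16$. Each statistical estimator in [DY23] starts by finding a value between $\varphi(1/16)/4$ and $\mathrm{IQR}$ (their Theorem 4.3). We give a local counterpart.

**Theorem 1.2** (Theorem 4.1). *For every $r$, there is an $r$-round sequential $\varepsilon$-LDP protocol such that for any continuous $\mathcal P$, if*
$$n\ge\frac c{\varepsilon^2}\,\Lambda_r\big(10+|\log\varphi(1/16)|+|\log\mathrm{IQR}|\big)$$
*for a universal constant $c$, then it returns a value in $[\varphi(1/16)/2,\ \mathrm{IQR}]$.*

On a Gaussian, three times this value is within a factor $e^2$ of $\sigma$. By Theorem 1.1, the function $\Lambda_r$ in this requirement is therefore optimal up to a constant.

For the variance, let $\mu_k=\mathsf E|X-\mu|^k$.

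**Theorem 1.3** (Theorem 4.2). *For every $r$ and $\eta\in(0,1)$, there is an $(r+1)$-round sequential $\varepsilon$-LDP protocol such that for any $\mathcal P$ with $0<\sigma<\infty$, if*
$$n\ge\frac c{\varepsilon^2\eta^2}\,\Lambda_r\big(10+|\log\sigma|+\log(1/\eta)\big)$$
*for a universal constant $c$, then it returns a $\tilde\sigma^2$ with $|\tilde\sigma^2-\sigma^2|=O\big(\inf_{k>2}\mu_k^{2/k}\eta^{1-2/k}\big)$.*

With enough rounds, and up to doubly logarithmic factors, this is the privacy error in Theorem 5.5 of [DY23] with $\varepsilon n$ replaced by $\varepsilon\sqrt n$, the usual change in the local model. Neither theorem involves $\mu$, and Theorem 1.3 does not involve $\varphi$ either. In all our protocols, each user sends one bit.

### 1.2 Other Related Work

Pairwise differences were used for private variance estimation by [KV18]. The authors of [GRS19] observe that this approach is unavailable in the local model, and search for two quantiles instead. In [JKMW19], separate groups of users report their values modulo different powers of two. Our periodic queries are close in spirit to theirs, but we query only a few of the scales. Adaptation to an unknown scale has also been studied for mean estimation under communication constraints [CW22, LS26], and [CW22] show that interaction helps there.

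Exponential gaps between interactive and non-interactive local protocols are known for learning and optimization [KLN+11, DF19, DF20]. Exponential gaps between consecutive numbers of rounds are known for pointer chasing [JMR20]. For estimation, interaction is known to help with sparse means [ACST22] and quadratic functionals [BRS23]. The exponent $1/r$ in (1) resembles the one for the greater-than problem in communication complexity. That bound is proved by round elimination, with an additional loss depending on $r$ [MNSW98, SV08].

Several of our tools are classical. Section 3.1 uses random Fourier features [RR07]. Section 3.2 is a batched form of the noisy search of [BZ74], in the setting of monotone coins of [KK07]. The quantity in Lemma 5.3 is a Shtarkov sum [Sht87], and we bound it in the style of pathwise proofs of Doob's inequalities [ABP+13].

### 1.3 Open Problems

When users can be asked repeatedly and $r$ grows, our bounds on the number of users differ by a factor of $r$. It would be interesting to close this gap. For Theorem 1.3, we do not know whether the extra round is necessary, or whether $\Lambda_r$ has to multiply $1/\eta^2$. Finally, one can ask for the corresponding trade-off under secure aggregation, where the analyst sees noisy sums.

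### 1.4 Organization

Section 2 defines the model and collects some inequalities. Section 3 develops two building blocks, and Section 4 uses them to construct the estimators. Section 5 proves the lower bound. It depends only on Section 2.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural unless a base is shown. We write $\mathcal Pf=\mathsf E_{X\sim\mathcal P}[f(X)]$, and $Y=X-X'$ for independent $X,X'\sim\mathcal P$. Note that $\mathsf E[Y^2]=2\sigma^2$ and $\|Y\|_k:=(\mathsf E|Y|^k)^{1/k}\le2\mu_k^{1/k}$. The function $\Lambda_r$ is increasing, and $\Lambda_r(cN)\le c\Lambda_r(N)$ for $c\ge1$. A measurable function $\psi:\mathbb R\to(0,\infty)$ is *flat* if $\sup\psi\le e^\varepsilon\inf\psi$.

### 2.2 Local Differential Privacy

User $i$ holds $X_i$. In each round, the analyst looks at the public coins and the messages of earlier rounds, chooses a set $S$ of users, and gives each $i\in S$ a randomizer $q_i(\cdot\mid x)$. These users independently send messages $z_i\sim q_i(\cdot\mid X_i)$, which are finite strings of any length. Private state adds no power, since a user can draw each message from its conditional law given her value and the history.

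The protocol is $\varepsilon$-LDP if, for every value of the coins, changing one $X_i$ changes the probability of any transcript by a factor of at most $e^\varepsilon$. It *uses $m$ messages* if no execution sends more than $m$. Thus $m\le n$ for sequential protocols, and $m\le rn$ in general.

We need the standard product structure of transcripts (see, e.g., [DR19]).

**Lemma 2.1.** *Fix the coins and a possible history $\tau$ of complete rounds. For each user $i$ asked next, there are flat functions $\psi_i$ and $\psi_{i,z}$, one for each message $z$ she can send, with $\sum_z\psi_{i,z}=\psi_i$, such that the following holds. If $D\sim\mathcal P^n$, then given $\tau$, the next messages are independent with laws*
$$p_i(z\mid\mathcal P)=\frac{\mathcal P\psi_{i,z}}{\mathcal P\psi_i}.$$
*Moreover, $p_i(z\mid\mathcal P)\le e\,\pi_{i,z}$, where $\pi_{i,z}=\inf\psi_{i,z}/\inf\psi_i$, and $\sum_z\pi_{i,z}\le1$.*

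*Proof.* On input $(x_1,\dots,x_n)$, the probability of $\tau$ is $\prod_i\psi_i(x_i)$, where $\psi_i$ is the product of the probabilities of user $i$'s messages in $\tau$. A prefix of the transcript is also $\varepsilon$-DP, so each $\psi_i$ is flat. The same reasoning, one round later, shows that $\psi_{i,z}=\psi_i\,q_i(z\mid\cdot)$ is flat. Given $\tau$, the $X_i$ are independent with laws proportional to $\psi_i\,\mathrm d\mathcal P$, which gives the formula for $p_i$. The last two claims follow from $\mathcal P\psi_{i,z}\le e\inf\psi_{i,z}$ and $\sum_z\inf\psi_{i,z}\le\inf\psi_i$. ∎

### 2.3 Inequalities

For a flat $\psi$, let $\Delta_\psi(\mathcal P,\mathcal Q)=|\mathcal P\psi-\mathcal Q\psi|/\inf\psi$. The next lemma is a form of the contraction inequality of [DJW13].

**Lemma 2.2.** *In the setting of Lemma 2.1,*
$$\mathrm{KL}\big(p_i(\cdot\mid\mathcal P)\,\|\,p_i(\cdot\mid\mathcal Q)\big)\le4\Delta_{\psi_i}^2+11\sum_z\pi_{i,z}\Delta_{\psi_{i,z}}^2.$$
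*Consequently, for a protocol that uses $m$ messages, the KL divergence between the transcripts under $\mathcal P$ and $\mathcal Q$ is at most $60\,m\varepsilon^2\,\mathrm{TV}(\mathcal P,\mathcal Q)^2$.*

*Proof.* Let $\ell(z)=\log\big(p_i(z\mid\mathcal P)/p_i(z\mid\mathcal Q)\big)$. Then $|\ell(z)|\le2$ by flatness, and $|\ell(z)|\le\Delta_{\psi_i}+\Delta_{\psi_{i,z}}$. With $z\sim p_i(\cdot\mid\mathcal P)$, the divergence equals $\mathsf E[\ell+e^{-\ell}-1]\le2\mathsf E[\ell^2]$. The first claim follows from $p_i\le e\pi_{i,z}$. The second follows from $\Delta_\psi\le(e^\varepsilon-1)\mathrm{TV}\le2\varepsilon\,\mathrm{TV}$ and the chain rule. ∎

The following is the martingale form of Carleson's embedding lemma (cf. [Gar73]).

**Lemma 2.3.** *Let $(d_j)$ and $(g_j)$ be finite nonnegative sequences adapted to a filtration $(\mathcal F_j)$. Suppose $\mathsf E[\sum_{j\ge l}d_j\mid\mathcal F_l]\le V$ for every $l$, where $V$ is a constant. Then for every $l$,*
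$$\mathsf E\Big[\sum_{j\ge l}g_jd_j\,\Big|\,\mathcal F_l\Big]\le V\cdot\mathsf E\Big[\max_{j\ge l}g_j\,\Big|\,\mathcal F_l\Big].$$

*Proof.* Let $M_j=\max_{l\le i\le j}g_i$ and $M_{l-1}=0$. Then $\sum_{j\ge l}g_jd_j\le\sum_{i\ge l}(M_i-M_{i-1})\sum_{j\ge i}d_j$. Condition the $i$th term on $\mathcal F_i$ and sum. ∎

## 3 Pairing and Searching in the Local Model

The variance estimator of [DY23] forms pairs and then searches over the logarithm of the scale. In this section, we give a local substitute for each step.

### 3.1 Estimate a Function of a Pair

Let $\rho$ be an even, compactly supported $C^2$ function. Its Fourier transform is $O(1/(1+\omega^2))$, so $\rho(y)=\int\cos(\omega y)\nu(\omega)\,\mathrm d\omega$ for an integrable real function $\nu$. This lets two groups of users estimate $\mathsf E[\rho(Y/s)]$ without anyone computing $Y$.

> **Algorithm 1:** `Probe`.
> **Input:** $\rho$, $s$, $\varepsilon$.
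> 1. Publicly draw $\omega$ with density $|\nu|/\|\nu\|_1$, and $\vartheta$ uniformly from $[0,2\pi]$. Let $\lambda=\tanh(\varepsilon/2)$.
> 2. Take two fresh groups of $\lceil\varepsilon^{-2}\rceil$ users. User $i$ sends a random sign with mean $\lambda\cos(\omega X_i/s+\vartheta)$.
> 3. Let $A,A'$ be the two group averages, divided by $\lambda$.
> 4. Return $2\|\nu\|_1\operatorname{sign}(\nu(\omega))\,AA'$.

The algorithm is $\varepsilon$-LDP because $(1+\lambda)/(1-\lambda)=e^\varepsilon$.

**Lemma 3.1.** *For any $\mathcal P$ and $s>0$, the output of `Probe` has mean $\mathsf E[\rho(Y/s)]$ and variance at most $144\|\nu\|_1^2$.*

*Proof.* Given $(\omega,\vartheta)$, the variables $A,A'$ are independent, each with mean $\mathsf E[\cos(\omega X/s+\vartheta)]$. Since $\lambda\ge0.46\varepsilon$, each has second moment at most $1+\varepsilon^2/\lambda^2\le6$. This bounds the variance. The mean follows from the identity $\mathsf E_\vartheta[2\cos(a+\vartheta)\cos(b+\vartheta)]=\cos(a-b)$. ∎

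Fix an even $C^2$ function $h$ with $h=0$ on $[0,1/2]$, $h'>0$ on $(1/2,1)$, and $h=1$ on $[1,\infty)$. Define the smoothed tail $T(s)=\mathsf E[h(Y/s)]$. It is non-increasing, and
$$\Pr[|Y|\ge s]\le T(s)\le\Pr[|Y|>s/2].\tag{2}$$
The function $x\mapsto T(e^x)$ is Lipschitz with the universal constant $\max_y|yh'(y)|$.

Let $q=10^{-6}$. By Lemma 3.1 with $\rho=1-h$ and Chebyshev's inequality, $O(1/\eta^2)$ parallel probes estimate $T(s)$ within $\eta$ with probability at least $1-q/2$.

### 3.2 Search in Few Rounds

Let $F$ be an unknown continuous non-decreasing function on an interval $I$. A *query* at $x$ returns a number, which we call *accurate* if it is within $1$ of $F(x)$. Given the past, the answers are independent, and each is accurate with probability at least $1-q$. We want a point in the interval $I_c=\{x\in I:|F(x)|\le c\}$ for a small constant $c$.

Making every answer reliable by repetition would cost an extra logarithmic factor. To avoid it, we first produce a list that contains a good point, and then select from the list.

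> **Algorithm 2:** `BatchSearch`.
> **Input:** $I$, batch sizes $B_1,\dots,B_r$.
> 1. Let $w\equiv1$ on $I$.
> 2. For $t=1,\dots,r$:
>    - Query the $B_t$ points that cut $I$ into $B_t+1$ cells of equal $w$-mass.
>    - For each of these points, halve $w$ to its right if its answer is positive, and to its left otherwise.
> 3. Return all queried points.

**Lemma 3.2.** *If $|I_1|\ge|I|/N$, then the probability that `BatchSearch` queries no point of $I_1$ is at most $N\prod_{t=1}^r\frac5{B_t+1}$.*

*Proof.* Fix $x^*\in I_1$. Let $w_t$ be the weight after round $t$, and let $\Gamma_t=\int_Iw_t/w_t(x^*)$. Let $E_t$ be the event that no point of $I_1$ is queried in rounds $1,\dots,t$. This event is determined before the answers of round $t$ arrive.

Condition on the past and suppose $E_t$ holds. Every point queried in round $t$ then has $|F|>1$, so an accurate answer has the correct sign. A query that separates $x$ from $x^*$ multiplies $w(x)/w(x^*)$ by $1/2$ if it is accurate, and by at most $2$ otherwise. The expected factor is at most $2/3$. Other queries leave the ratio unchanged. For each $k\ge1$, at most two cells are separated from $x^*$ by exactly $k$ queries. Therefore
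$$\mathsf E[\Gamma_t\mathbb 1_{E_t}]\le\frac{1+2\sum_{k\ge1}(2/3)^k}{B_t+1}\,\mathsf E[\Gamma_{t-1}\mathbb 1_{E_{t-1}}]=\frac5{B_t+1}\,\mathsf E[\Gamma_{t-1}\mathbb 1_{E_{t-1}}].$$
On $E_r$, the weight is constant on $I_1$, so $\Gamma_r\ge|I_1|$. Since $\Gamma_0=|I|$, the lemma follows. ∎

> **Algorithm 3:** `Select`.
> **Input:** points $x_1\le\dots\le x_B$, a constant $c$.
> 1. Query each $x_i$. Let $e_i=1$ if the answer is below $-c-1$, and $e_i=-1$ otherwise.
> 2. Find a $k\in\{0,\dots,B-1\}$ that maximizes $\sum_{i\le k}e_i$.
> 3. Return $x_{k+1}$.

**Lemma 3.3.** *If some $x_i$ lies in $I_c$, then with probability at least $0.99$, `Select` returns a point of $I_{c+2}$.*

*Proof.* Let $a$ be the number of points with $F<-c-2$, and $b$ the number with $F<-c$. Then $a\le b<B$ and $x_{b+1}\in I_c$, so it suffices to show that $a\le k\le b$.

Accurate answers give $e_i=1$ for $i\le a$, and $e_i=-1$ for $i>b$. If $k=a-j$ for some $j\ge1$, then at least half of the $j$ answers with indices in $(k,a]$ are inaccurate. This has probability at most $(2\sqrt q)^j$. The case $k=b+j$ is symmetric. The total probability is at most $2\sum_{j\ge1}(2\sqrt q)^j<0.01$. ∎

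Selection needs no extra round. Whenever `BatchSearch` queries a point, we query it a second time and keep that answer for `Select`. The second answers do not affect the list, so Lemma 3.3 applies conditionally on the list. Using the best number $s\le r$ of rounds, with $B_t=\lceil5(100N)^{1/s}\rceil$, we obtain:

**Theorem 3.4.** *Given $N\ge2$ such that $|I_1|\ge|I|/N$, one can find a point of $I_3$ with probability at least $0.98$, using $O(\Lambda_r(N))$ queries in at most $r$ rounds.*

## 4 Scale and Variance Estimation

The protocols in Sections 4.1–4.3 access the data only through `Probe`, always with fresh users. They are therefore sequential and $\varepsilon$-LDP, and only their utility needs analysis.

### 4.1 A Lower Bound for the IQR

We apply Theorem 3.4 to
$$F(x)=64\left(\tfrac{13}{16}-T(e^x)\right),\qquad I=[-L,L].$$
A query takes $O(1)$ probes. We use $N=c_0L$ for a large constant $c_0$, and take $L$ to be the largest integer for which $n$ users suffice. If the search returns $x$, we output $\overline{\mathrm{IQR}}=e^x/2$.

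**Theorem 4.1.** *For any continuous $\mathcal P$, if $n\ge c\,\varepsilon^{-2}\Lambda_r(10+|\log\varphi(1/16)|+|\log\mathrm{IQR}|)$, where $c$ is a universal constant, then with probability at least $0.98$,*
$$\varphi(1/16)/2\le\overline{\mathrm{IQR}}\le\mathrm{IQR}.$$

*Proof.* Write $\varphi=\varphi(1/16)$. We use two observations from [DY23]. First, an interval of length $2\varphi$ has probability at most $1/8$, so $\Pr[|Y|<\varphi]\le1/8$. Second, both $X$ and $X'$ fall between the quartiles with probability $1/4$, so $\Pr[|Y|\le\mathrm{IQR}]\ge1/4$. By (2), these give
$$F(\log\varphi)\le-4,\qquad F(\log(2\,\mathrm{IQR}))\ge4.$$
For large $c$, both points lie in $I$. Then $I_3$ lies between them, and $|I_1|=\Omega(1)$ because $F$ is $O(1)$-Lipschitz. Theorem 3.4 completes the proof. ∎

### 4.2 Variance of an Arbitrary Distribution

Here we look for a scale beyond which about an $\eta$ fraction of the differences lie, and estimate the second moment of $Y$ below that scale. For an integer $L$, set $F(-L)=-10$ and
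$$F(j)=10-\min\{T(2^j)/\eta,\ 20\}\qquad\text{for integers }-L<j\le L.$$
Extend $F$ to $I=[-L,L]$ by linear interpolation. Then $F$ is non-decreasing and $20$-Lipschitz. A query estimates $T$ within $\eta$ at the two neighboring integers, which takes $O(1/\eta^2)$ probes.

> **Algorithm 4:** `LocalVariance`.
> **Input:** $n$, $\varepsilon$, $r$, $\eta$.
> 1. Let $L$ be the largest integer for which the steps below need at most $n$ users.
> 2. Apply Theorem 3.4 to $F$ with $N=20L$, obtaining $x$. Let $s=2^{\lfloor x\rfloor+1}$.
> 3. In one more round, average $O(1/\eta^2)$ probes at scale $s$ with $\rho(y)=y^2(1-h(y))$. Call the average $\tilde\rho$.
> 4. Return $\tilde\sigma^2=s^2\tilde\rho/2$.

**Theorem 4.2.** *For any $\eta\in(0,1)$ and any $\mathcal P$ with $0<\sigma<\infty$, if $n\ge c\,\varepsilon^{-2}\eta^{-2}\Lambda_r(10+|\log\sigma|+\log(1/\eta))$, where $c$ is a universal constant, then with probability at least $0.97$,*
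$$|\tilde\sigma^2-\sigma^2|\le58\inf_{k>2}\mu_k^{2/k}\eta^{1-2/k}.$$

*Proof.* For large $c$, we have $2^{1-L}\le\sigma$ and $8\sigma^24^{-L}\le\eta$. By (2) and Chebyshev's inequality, $T(2^L)\le\eta$, so $F(L)\ge9$ and $|I_1|\ge1/10$. With probability at least $0.97$, we therefore have both $x\in I_3$ and $|\tilde\rho-\mathsf E[\rho(Y/s)]|\le\eta$. Since $2\sigma^2=s^2\mathsf E[\rho(Y/s)]+\mathsf E[Y^2h(Y/s)]$, this gives
$$2|\tilde\sigma^2-\sigma^2|\le\mathsf E[Y^2h(Y/s)]+s^2\eta.\tag{3}$$

Fix $k>2$. The first term of (3) is the bias. Since $F(\lfloor x\rfloor+1)\ge-3$, we have $T(s)\le13\eta$. By Hölder's inequality and $0\le h\le1$, the bias is at most $13\|Y\|_k^2\eta^{1-2/k}$.

The second term is the noise. Since $F(\lfloor x\rfloor)\le3$, either $T(s/2)\ge7\eta$ or $\lfloor x\rfloor=-L$. In the first case, $\Pr[|Y|>s/4]\ge\eta$ by (2), so $s\le4\|Y\|_k\eta^{-1/k}$ by Markov's inequality. In the second case, $s\le\sigma\le\|Y\|_k$. Either way, $s^2\eta\le16\|Y\|_k^2\eta^{1-2/k}$.

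Substituting both bounds and $\|Y\|_k^2\le4\mu_k^{2/k}$ into (3) proves the theorem. ∎

### 4.3 Gaussian Distributions

For a Gaussian, $T(e^x)=\Psi(x-\log\sigma)$, where $\Psi(u)=\mathsf E[h(\sqrt2\,\xi e^{-u})]$ and $\xi\sim\mathcal N(0,1)$. The function $\Psi$ decreases from $1$ to $0$ and has a continuous negative derivative, so $\Psi^{-1}$ is Lipschitz on $[1/8,7/8]$. One precise estimate of $T$ near the right scale thus determines $\sigma$.

Let $F(x)=20(\frac12-T(e^x))$ and $I=[\log\sigma_{\min}-c_1,\ \log\sigma_{\max}+c_1]$. For a large constant $c_1$, the interval $I_1$ has constant length, so $|I|/|I_1|=O(K)$. To attain (1), the last round has to finish the search and make the precise estimate at the same time.

> **Algorithm 5:** `LocalGaussianScale`.
> **Input:** $\varepsilon$, $r$, $\alpha$, $\sigma_{\min}$, $\sigma_{\max}$.
> 1. Replace $r$ by the minimizer in $\Lambda_r(K/\alpha^2)$. Let $B=\lceil c_2(K/\alpha^2)^{1/r}\rceil$.
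> 2. Run the first $r-1$ rounds of `BatchSearch`, with $B_1=\dots=B_{r-1}=B$ and $B_r=\lceil\alpha^2B\rceil$.
> 3. Let $\mathcal C$ consist of the $B_r$ points of round $r$. If $r>1$, add the output of `Select` with $c=1$ on the earlier points.
> 4. In round $r$, run `Select` on $\mathcal C$ with $c=3$, obtaining $\tilde x$. In the same round, for every $x\in\mathcal C$, compute an estimate $\tilde T_x$ of $T(e^x)$ from $\lceil c_3/\alpha^2\rceil$ separate probes.
> 5. Return $\tilde\sigma=\exp(\tilde x-\Psi^{-1}(\tilde T_{\tilde x}))$, after clipping $\tilde T_{\tilde x}$ to $[1/8,7/8]$.

**Theorem 4.3.** *Let $K\ge10$ and $0<\alpha\le2$. For suitable universal constants, `LocalGaussianScale` uses at most $r$ rounds and $O\big(\varepsilon^{-2}(\alpha^{-2}+\Lambda_r(K/\alpha^2))\big)$ users. On any Gaussian satisfying A2, it achieves $|\log(\tilde\sigma/\sigma)|\le\alpha$ with probability at least $0.96$.*

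*Proof.* The number of probes is $O(rB+|\mathcal C|/\alpha^2)=O(rB+\alpha^{-2})$, which gives the number of users.

For large $c_2$, we have $\prod_t\frac{B_t+1}5\ge(c_2/5)^rK\ge100|I|/|I_1|$. By Lemma 3.2, with probability at least $0.99$, one of the $r$ batches contains a point of $I_1$. If it is the last batch, the point is in $\mathcal C$. Otherwise, by Lemma 3.3, step 3 adds a point of $I_3$ except with probability $0.01$. A second application of Lemma 3.3 shows that $\tilde x\in I_5$ with probability at least $0.97$ overall. In that case, $T(e^{\tilde x})\in[1/4,3/4]$.

Given $\mathcal C$, the estimates $\tilde T_x$ are independent of $\tilde x$. So with probability at least $0.99$, the error of $\tilde T_{\tilde x}$ is $O(\alpha/\sqrt{c_3})$. The claim follows from the Lipschitz property of $\Psi^{-1}$ by taking $c_3$ large. ∎

### 4.4 A Known Mean or Two Samples per User

For comparison, suppose each user can form a value $V\sim\mathcal N(0,\sigma^2)$, either as $X-\mu$ or as $(X-X')/\sqrt2$. A standard frequency oracle [BS15] then suffices. Each user gets an independent public random sign for every cell $[2^j,2^{j+1})$, and sends the sign of the cell containing $|V|$ by randomized response. Correlating the messages with a cell's signs gives an unbiased estimate of its probability. By Hoeffding's inequality, $O(\varepsilon^{-2}\log K)$ users estimate all cells that meet $[\sigma_{\min}/4,2\sigma_{\max}]$ within $0.03$, with probability at least $0.9$.

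The cell $[a\sigma,2a\sigma)$ has probability at least $0.27$ when $a\in[1/2,1]$, and less than $0.2$ when $a\notin[1/4,2]$. So the left endpoint of the cell with the largest estimate is within a factor $4$ of $\sigma$. This takes one round.

## 5 The Lower Bound

**Theorem 5.1.** *Let $K\ge10$ and $0<\alpha\le2$. Consider an $r$-round $\varepsilon$-LDP protocol, not necessarily sequential, that uses $m$ messages. Suppose that on every $\mathcal N(\mu,\sigma^2)$ with $|\mu|\le\sigma_{\max}$ and $\sigma\in[\sigma_{\min},\sigma_{\max}]$, it achieves $|\log(\tilde\sigma/\sigma)|\le\alpha$ with probability at least $2/3$. Then*
$$m=\Omega\left(\frac1{\varepsilon^2\alpha^2}+\frac1{\varepsilon^2}\Lambda_r\!\left(\frac K{\alpha^2}\right)\right).$$

An accurate protocol must distinguish $\sigma$ from $\sigma e^{-3\alpha}$ at each of $\Omega(K)$ scales. We will bound the sum of the corresponding KL divergences, with the means chosen at random.

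### 5.1 The Hard Distributions

Let $(W_t)$ be a standard Brownian motion started at $0$. Let $v_0=\sigma_{\max}^2$, and define
$$\mathcal P_t=\mathcal N(W_t,\ v_0-t),\qquad0\le t<v_0.$$
This is the conditional law of $W_{v_0}$ given the path up to time $t$. Hence $\mathcal P_tf$ is a continuous martingale for every bounded measurable $f$.

Let $J=\lfloor K/7\rfloor\ge1$. For $0\le j\le J$, put $v_j=v_0e^{-14j}$ and $t_j=v_0-v_j$. Write $\mathsf E_j$ for the expectation given the path up to time $t_j$. For $0\le j<J$, define
$$\mathcal Q_j=\mathcal P_{t_j}=\mathcal N(W_{t_j},v_j),\qquad\mathcal Q'_j=\mathcal N(W_{t_j},v_je^{-6\alpha}).$$
All of these satisfy A2. From now on, $t\le t_J$, and sums over $j$ stop at $J-1$.

For a flat $\psi$, let $a_\psi(t)$ be the derivative of $\log\big(\mathcal N(y,v_0-t)\psi\big)$ with respect to $y$, at $y=W_t$. It is bounded on $[0,t_J]$, and Itô's formula gives
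$$\mathrm d(\mathcal P_t\psi)=(\mathcal P_t\psi)\,a_\psi(t)\,\mathrm dW_t.\tag{4}$$

The first lemma says that the sensitivity of a flat function, summed over all scales, is bounded.

**Lemma 5.2.** *There is a universal constant $c_4$ such that for every flat $\psi$ and every $l$,*
$$\mathsf E_l\int_{t_l}^{t_J}a_\psi^2\,\mathrm dt\le\varepsilon^2,\qquad\mathsf E_l\sum_{j\ge l}\Delta_\psi(\mathcal Q_j,\mathcal Q_j')^2\le c_4\alpha^2\varepsilon^2.$$

*Proof.* Scale $\psi$ so that $\inf\psi=1$, and let $u_t=\mathcal P_t\psi\in[1,e^\varepsilon]$. The conditional variance of $u_{t_J}$ satisfies
$$\mathsf E_l(u_{t_J}-u_{t_l})^2\le(e^\varepsilon-1)^2/4\le\varepsilon^2.\tag{5}$$
The first claim follows from (4), (5), Itô's isometry, and $u_t\ge1$.

For the second, let $f(y)=\mathcal N(y,v_{j+1})\psi$. Then $\mathcal Q_j\psi=\mathcal Af$ and $\mathcal Q_j'\psi=\mathcal A'f$, where
$$\mathcal A=\mathcal N(W_{t_j},\ v_j-v_{j+1}),\qquad\mathcal A'=\mathcal N(W_{t_j},\ v_je^{-6\alpha}-v_{j+1}).$$
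The variance of $\mathcal A'$ is $1-\delta$ times that of $\mathcal A$, where $\delta=(1-e^{-6\alpha})/(1-e^{-14})$. We have $\delta\le7\alpha$, and $\delta$ is bounded away from $1$ because $\alpha\le2$. Thus
$$\chi^2(\mathcal A'\|\mathcal A)=(1-\delta^2)^{-1/2}-1\le c_4\alpha^2.$$
Now $\mathcal A$ is the conditional law of $W_{t_{j+1}}$, and $f(W_{t_{j+1}})=u_{t_{j+1}}$. By the Cauchy–Schwarz inequality,
$$(\mathcal A'f-\mathcal Af)^2\le\chi^2(\mathcal A'\|\mathcal A)\operatorname{Var}_{\mathcal A}(f)\le c_4\alpha^2\,\mathsf E_j(u_{t_{j+1}}-u_{t_j})^2.$$
Martingale increments are orthogonal, so summing over $j$ and applying (5) proves the claim. ∎

### 5.2 One Round

Fix the coins and a history $\tau$, and suppose $b$ users are asked next. For an outcome $\mathbf z=(z_i)$ of this round, let
$$g_t(\mathbf z)=\prod_ip_i(z_i\mid\mathcal P_t)$$
be its probability under $\mathcal P_t$, given $\tau$. The history is fixed here, so the only randomness is in the Brownian path.

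**Lemma 5.3.** *For every $l$,*
$$\mathsf E_l\sum_{\mathbf z}\ \max_{t_l\le t\le t_J}g_t(\mathbf z)\le2+7b\varepsilon^2.$$

The round may reveal about $b\varepsilon^2$ bits of the mean, so with a maximum over all Gaussians, this sum could be exponential in $b\varepsilon^2$. Along the path, it is only linear.

*Proof.* Write $a_i=a_{\psi_i}$ and $a_{i,z}=a_{\psi_{i,z}}$ for the functions of Lemma 2.1. Fix $\mathbf z$, and let $H_t(\mathbf z)=\sum_i(a_{i,z_i}-a_i)$. By (4), $\mathrm d\log(\mathcal P_t\psi)=a_\psi\,\mathrm dW-\frac12a_\psi^2\,\mathrm dt$. Summing over the factors of $g$ and exponentiating gives
$$\mathrm dg=gH\,\mathrm dW+\frac g2\Big(H^2+\sum_ia_i^2-\sum_ia_{i,z_i}^2\Big)\mathrm dt.$$

Let $M_t=\max_{t_l\le s\le t}g_s$, and consider
$$U_t=M_t+g_t^2/M_t.$$
The process $M$ is continuous and non-decreasing. In Itô's formula for $U$, the coefficient of $\mathrm dM$ is $1-g^2/M^2$, which vanishes whenever $M$ increases. Therefore
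$$\mathrm dU=\frac{2g^2}MH\,\mathrm dW+\frac{g^2}M\Big(2H^2+\sum_ia_i^2-\sum_ia_{i,z_i}^2\Big)\mathrm dt.$$
The first integrand is bounded, so its integral has mean zero. Using $M\le U$, $U_{t_l}=2g_{t_l}$, and $g^2/M\le g$, we get
$$\mathsf E_l[M_{t_J}]\le2g_{t_l}+\mathsf E_l\int_{t_l}^{t_J}g\Big(2H^2+\sum_ia_i^2\Big)\mathrm dt.\tag{6}$$

Next we sum over $\mathbf z$. Integrate the identity $\sum_z\psi_{i,z}=\psi_i$ against the derivative of the Gaussian density with respect to its mean. This gives $\sum_zp_i(z\mid\mathcal P_t)\,a_{i,z}=a_i$. So for a fixed path and time, when $\mathbf z\sim g_t$, the variable $H_t(\mathbf z)$ is a sum of independent centered terms. Hence
$$\sum_{\mathbf z}g_t(\mathbf z)H_t(\mathbf z)^2\le\sum_i\sum_zp_i(z\mid\mathcal P_t)\,a_{i,z}^2\le e\sum_i\sum_z\pi_{i,z}\,a_{i,z}^2.\tag{7}$$
The numbers $\pi_{i,z}$ do not depend on the path, and $\sum_z\pi_{i,z}\le1$. Also, $\sum_{\mathbf z}g_t(\mathbf z)=1$. By (6), (7), and Lemma 5.2, the expectation in the statement is at most $2+(2e+1)b\varepsilon^2\le2+7b\varepsilon^2$. ∎

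### 5.3 Many Rounds

Keep the coins fixed. For a history $\tau$, let $d_j(\tau)$ be the KL divergence of the law of the remaining transcript under $\mathcal Q_j$ from its law under $\mathcal Q_j'$, both conditioned on $\tau$. For each fixed $\tau$, this is a function of $W_{t_j}$, so the sequence $(d_j(\tau))_j$ is adapted to the path.

**Lemma 5.4.** *If at most $r\ge1$ rounds and $m$ messages remain after $\tau$, then for every $l$,*
$$\mathsf E_l\sum_{j\ge l}d_j(\tau)\le15c_4\alpha^2\left(2+\frac{8m\varepsilon^2}r\right)^r.$$

*Proof.* We use induction on $r$. Suppose $b$ users are asked next, and let $d_j^{(1)}$ be the divergence for this round alone. By the chain rule,
$$d_j(\tau)=d_j^{(1)}+\sum_{\mathbf z}g_{t_j}(\mathbf z)\,d_j(\tau\mathbf z).\tag{8}$$
The messages of the round are independent given $\tau$, so Lemmas 2.2 and 5.2 give
$$\mathsf E_l\sum_{j\ge l}d_j^{(1)}\le15c_4\alpha^2\cdot b\varepsilon^2.\tag{9}$$
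This settles the case $r=1$.

For $r>1$, let $\Pi=\big(2+8(m-b)\varepsilon^2/(r-1)\big)^{r-1}$. By the induction hypothesis, for each fixed $\mathbf z$, the sequence $(d_j(\tau\mathbf z))_j$ satisfies the condition of Lemma 2.3 with $V=15c_4\alpha^2\Pi$. Apply that lemma for each $\mathbf z$, and then apply Lemma 5.3:
$$\mathsf E_l\sum_{\mathbf z}\sum_{j\ge l}g_{t_j}(\mathbf z)\,d_j(\tau\mathbf z)\le V\cdot\mathsf E_l\sum_{\mathbf z}\max_{j\ge l}g_{t_j}(\mathbf z)\le V(2+7b\varepsilon^2).\tag{10}$$
Since $\Pi\ge1$, combining (8), (9), and (10) bounds the total by $15c_4\alpha^2(2+8b\varepsilon^2)\Pi$. By the AM–GM inequality, $(2+8b\varepsilon^2)\Pi\le(2+8m\varepsilon^2/r)^r$. ∎

*Proof of Theorem 5.1.* Include all of the analyst's randomness in the coins, and the coins in the transcript. The divergence between transcripts is then the average of the divergences for fixed coins, so Lemma 5.4 applies to it.

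Suppose $|W_{t_j}|\le\sigma_{\max}$, which has probability at least $2/3$ since $t_j\le\sigma_{\max}^2$. Then the protocol is accurate on both $\mathcal Q_j$ and $\mathcal Q_j'$. Their values of $\log\sigma$ differ by $3\alpha$, so the two transcripts have total variation distance at least $1/3$. By Pinsker's inequality, their divergence is at least $2/9$. Lemma 5.4, with the empty history and $l=0$, now gives
$$\frac4{27}J\le15c_4\alpha^2\left(2+\frac{8m\varepsilon^2}r\right)^r.$$
Let $N=K/\alpha^2$. Since $J\ge K/14$, taking $r$th roots yields
$$rN^{1/r}=O(r+m\varepsilon^2).\tag{11}$$

We also need two standard bounds that hold for any number of rounds. First, $\mathrm{TV}(\mathcal Q_0,\mathcal Q_0')=O(\alpha)$, so Lemma 2.2 gives $m\varepsilon^2=\Omega(\alpha^{-2})$. Second, the protocol identifies $j$ from samples of $\mathcal N(0,v_j)$ with probability at least $2/3$. Fano's inequality and Lemma 2.2 then give $60m\varepsilon^2\ge\frac23\log J-\log2$. Since $\alpha\le2$, the two bounds together imply
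$$m\varepsilon^2=\Omega(\alpha^{-2}+\log K)=\Omega(\alpha^{-2}+\lceil\log N\rceil).\tag{12}$$

If $r\le\lceil\log N\rceil$, then (11) and (12) give $\Lambda_r(N)\le rN^{1/r}=O(m\varepsilon^2)$. Otherwise, $\Lambda_r(N)\le e\lceil\log N\rceil=O(m\varepsilon^2)$ by (12). In both cases, $m\varepsilon^2=\Omega(\alpha^{-2}+\Lambda_r(N))$. ∎

## References

[ABP+13] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 2013.

[ACST22] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. The role of interactivity in structured estimation. In *COLT*, 2022.

[BRS23] C. Butucea, A. Rohde, and L. Steinberger. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*, 2023.

[BS15] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

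[BZ74] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.

[CW22] T. T. Cai and H. Wei. Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation. *Annals of Statistics*, 2022.

[DF19] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

[DF20] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

[DJW13] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.

[DR19] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

[DY23] W. Dong and K. Yi. Universal private estimators. In *PODS*, 2023. arXiv:2111.02598.

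[Gar73] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[GRS19] M. Gaboardi, R. Rogers, and O. Sheffet. Locally private mean estimation: Z-test and tight confidence intervals. In *AISTATS*, 2019.

[JKMW19] M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu. Locally private Gaussian estimation. In *NeurIPS*, 2019.

[JMR20] M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In *SODA*, 2020.

[KK07] R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In *SODA*, 2007.

[KLN+11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

[KV18] V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. In *ITCS*, 2018.

[LS26] I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

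[MNSW98] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 1998.

[RR07] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[Sht87] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

[SV08] P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 2008.
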